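# A Short Proof of the Corrected Representer Theorem for Kernel Sums of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the representer theorem of Bagnell and Farahmand for learning under a kernel Sum-of-Squares (SoS) constraint. The theorem is known to be false as printed. We prove a corrected version under the original hypotheses: the solution is the projection onto the SoS cone of an expansion with one coefficient per data point. Existence, uniqueness and the representation all follow from a single inequality. The argument covers both the tensor norm and the function norm, which the original paper treats as the same. Three examples with two data points each show why the corrections are needed.

## 1 Introduction

This note aims to give a short proof of the representer theorem for nonnegative functions of the form $f(x)=\langle\phi(x),Q\phi(x)\rangle$, where $\phi$ is the feature map of a kernel $\kappa$ and $Q$ is positive semidefinite (PSD). Bagnell and Farahmand [1, Theorem 1] assert that a regularized convex empirical loss has a unique minimizer among these functions, and that the minimizer has the form

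$$\sum_{i=1}^n\alpha_i\,\kappa^2(X_i,\cdot). \tag{1}$$

**That statement is false, so we do not prove it as printed.** Marteau-Ferey et al. [5] have already pointed out that it is incorrect. To locate the problem, let $\mathcal H_n$ be the span of the functions $\kappa(X_i,\cdot)$ and let $\mathcal H_n'$ be the span of their squares. The proof in [1] uses the identity $\mathcal H_n'=\mathcal H_n\otimes\mathcal H_n$, but the left-hand side lacks the cross terms. The paper also identifies the reproducing kernel Hilbert space (RKHS) of $\kappa^2$ with a tensor product, although different tensors may define the same function.

There are two ways to repair the statement, and we prove both without adding any hypothesis. If the tensor identities are taken as definitions, then all three assertions hold: existence, uniqueness and finite representation. If the printed function spaces are kept, then one must close the SoS cone and project (1) onto it. In both cases $n$ coefficients describe the solution, as [1] intended.

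The tensor version is due to Marteau-Ferey et al. [5], who reach it in three stages. They first show that a solution exists, is unique, and is supported on $\mathcal H_n$ (their Theorem 1). They then pass to a problem over $n\times n$ matrices (Proposition 3). Finally, they compute its Fenchel dual to obtain $n$ coefficients (Theorem 2). Muzellec et al. [7] follow this route for matrix-valued functions, and Shali and van Waarde [9, 10] adapt the first stage to system identification. That stage rests on compressing $Q$ to $PQP$, with $P$ the projector onto $\mathcal H_n$. It also handles nonconvex losses and other penalties, which neither [1] nor this note considers.

Our proof replaces the three stages by one. We choose the $n$ coefficients before knowing that a minimizer exists, and then verify one inequality. There is no compression, no extraction of a convergent subsequence, no separate argument for uniqueness, and no computation of conjugate functions.

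The ingredients are classical. Reading multipliers off a subgradient of a perturbed optimal value is the basis of convex duality, cf. Rockafellar [8, Section 29]. Projections of finite expansions are familiar in constrained smoothing and interpolation, cf. Micchelli and Utreras [6], Chui et al. [3], and Deutsch et al. [4]. Our contribution is the short derivation and the examples, and we claim no priority for the form of the solution.

We state and prove the theorem in Section 2.3. We then characterize the coefficients (Section 3) and use that characterization to verify the counterexamples (Section 4).

## 2 Learning with a Sum-of-Squares Constraint

### 2.1 Losses

Fix data $(X_i,Y_i)_{i=1}^n$ in $\mathcal X\times\mathcal Y$. As in [1], the pointwise loss $l:\mathcal X\times\mathcal Y\times\mathbb R\to[0,\infty)$ is convex in its last argument. We write the empirical loss as

$$L_n(f)=\ell\big(f(X_1),\dots,f(X_n)\big),\qquad \ell(z)=\frac1n\sum_{i=1}^n l(X_i,Y_i,z_i).$$

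Thus $\ell:\mathbb R^n\to[0,\infty)$ is convex. It need not be differentiable.

The proof uses two textbook facts. First, a convex function $v:\mathbb R^n\to\mathbb R$ is continuous and has a subgradient at $0$, that is, a vector $s$ such that $v(u)\ge v(0)+s^\top u$ for all $u$ [8, Corollary 10.1.1 and Theorem 23.4]. Second, let $C$ be a nonempty closed convex subset of a real Hilbert space. Every vector $h$ has a nearest point $p=\Pi_Ch$ in $C$, and this is the only $p\in C$ satisfying

$$\langle h-p,\,w-p\rangle\le 0\qquad\text{for all }w\in C; \tag{2}$$

see Brezis [2, Theorem 5.2].

### 2.2 Kernels, Tensors, and the Two Norms

Let $\mathcal H$ be the real RKHS of $\kappa$, and let $\phi(x)=\kappa(x,\cdot)$. Let $\mathcal T$ be the Hilbert space of self-adjoint Hilbert–Schmidt operators on $\mathcal H$, which is the symmetric part of $\mathcal H\otimes\mathcal H$. For $g\in\mathcal H$, the operator $g\otimes g=\langle g,\cdot\rangle g$ satisfies $\langle Q,g\otimes g\rangle_{\mathcal T}=\langle g,Qg\rangle$. Hence the PSD elements of $\mathcal T$ form a closed convex cone $\mathcal T_+$. Set

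$$\psi(x)=\phi(x)\otimes\phi(x),\qquad f_Q(x)=\langle Q,\psi(x)\rangle_{\mathcal T},\qquad \mathcal S=\{f_Q:Q\in\mathcal T_+\}.$$

Since $\langle\psi(x),\psi(y)\rangle_{\mathcal T}=\kappa^2(x,y)$, the usual description of an RKHS by a feature map [11, Theorem 4.21] shows that the RKHS of $\kappa^2$ is

$$\mathcal H'=\{f_Q:Q\in\mathcal T\},\qquad \|f\|_{\mathcal H'}=\min\{\|Q\|_{\mathcal T}:Q\in\mathcal T,\ f_Q=f\}.$$

We denote the closure of $\mathcal S$ in $\mathcal H'$ by $\overline{\mathcal S}$. The learning problem of [1] now has a tensor reading and a function reading:

$$\inf_{Q\in\mathcal T_+}\ L_n(f_Q)+\lambda\|Q\|_{\mathcal T}^2, \tag{3}$$

$$\inf_{f\in\mathcal S}\ L_n(f)+\lambda\|f\|_{\mathcal H'}^2. \tag{4}$$

The two coincide when $Q\mapsto f_Q$ is injective on $\mathcal T$, but they can differ otherwise.

### 2.3 The Corrected Representer Theorem

Recall that $\mathcal H_n=\operatorname{span}\{\kappa(X_i,\cdot)\}_{i=1}^n$ and $\mathcal H'_n=\operatorname{span}\{\kappa^2(X_i,\cdot)\}_{i=1}^n$. For a self-adjoint operator $A$ of finite rank, $[A]_+$ is obtained by replacing the negative eigenvalues of $A$ by zero.

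**Theorem 1 (Representer Theorem).** *Let $L_n$ be a convex empirical loss and let $\lambda>0$.*

*(a) Problem (3) has a unique minimizer $\hat Q$, and for some $\alpha\in\mathbb R^n$,*

$$\hat Q=\Big[\sum_{i=1}^n\alpha_i\,\phi(X_i)\otimes\phi(X_i)\Big]_+ .$$

*In particular, $\hat Q\in\mathcal H_n\otimes\mathcal H_n$, and $f_{\hat Q}$ is a sum of at most $n$ squares of functions in $\mathcal H_n$.*

*(b) The objective of (4) has a unique minimizer $\hat f$ over $\overline{\mathcal S}$, and for some $\alpha\in\mathbb R^n$,*

$$\hat f=\Pi_{\overline{\mathcal S}}\Big(\sum_{i=1}^n\alpha_i\,\kappa^2(X_i,\cdot)\Big).$$

*Proof.* For (a), work in $\mathcal T$ with $C=\mathcal T_+$ and $\psi_i=\psi(X_i)$. For (b), work in $\mathcal H'$ with $C=\overline{\mathcal S}$ and $\psi_i=\kappa^2(X_i,\cdot)$. Let $Ew=(\langle w,\psi_i\rangle)_{i=1}^n$. In both cases we minimize the continuous function $F(w)=\ell(Ew)+\lambda\|w\|^2$ over $C$.

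Shift the predictions by $u\in\mathbb R^n$ and consider the optimal value

$$v(u)=\inf_{w\in C}\ \ell(Ew+u)+\lambda\|w\|^2 .$$

It is finite because $0\le v(u)\le\ell(u)$. It is convex because $C$ is convex and the expression is jointly convex in $(w,u)$. Write a subgradient of $v$ at $0$ as $-2\lambda\alpha$, and put

$$h=\sum_{i=1}^n\alpha_i\psi_i,\qquad p=\Pi_Ch .$$

For any $w\in C$, the definition of $v$, the subgradient inequality, and (2) give, in that order,

$$\ell(Ew)+\lambda\|p\|^2\ \ge\ v(Ew-Ep)\ \ge\ v(0)-2\lambda\langle h,w-p\rangle\ \ge\ v(0)-2\lambda\langle p,w-p\rangle .$$

Add $\lambda\|w\|^2-\lambda\|p\|^2$ to both ends. Since $v(0)=\inf_CF$, we obtain

$$F(w)\ \ge\ \inf_CF+\lambda\|w-p\|^2\qquad\text{for all }w\in C. \tag{5}$$

(Existence) By (5), every minimizing sequence converges to $p$. Continuity gives $F(p)=\inf_CF$.

(Uniqueness) By (5), every other point of $C$ has a strictly larger value.

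(Finite Representation) The minimizer is $\Pi_Ch$ by construction, which proves (b). In (a), $h$ is self-adjoint with range in $\mathcal H_n$. So $h=\sum_k\mu_k\,e_k\otimes e_k$ for some orthonormal basis $(e_k)$ of $\mathcal H_n$. For every $Q\in\mathcal T_+$,

$$\big\langle h-[h]_+,\,Q-[h]_+\big\rangle_{\mathcal T}=\sum_{\mu_k<0}\mu_k\langle e_k,Qe_k\rangle\le0 .$$

By (2), $p=[h]_+=\sum_{\mu_k>0}\mu_k\,e_k\otimes e_k$, and therefore $f_p=\sum_{\mu_k>0}(\sqrt{\mu_k}\,e_k)^2$. □

By continuity, the infimum (4) over $\mathcal S$ equals the minimum over $\overline{\mathcal S}$. Thus (4) itself has a solution exactly when $\hat f\in\mathcal S$, and $\hat f$ is then its only solution.

This always happens when $\mathcal H$ is finite dimensional. Indeed, if $Q\succeq0$ and $f_Q=0$, then $Q^{1/2}\phi(x)=0$ for all $x$, so $Q=0$. Compactness of the unit sphere then gives $\|f_Q\|_{\mathcal H'}\ge c\|Q\|_{\mathcal T}$ on $\mathcal T_+$ for some $c>0$. A convergent sequence in $\mathcal S$ therefore comes from a bounded sequence of PSD matrices, and any limit point of those matrices represents its limit. Hence $\mathcal S$ is closed.

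## 3 Computing the Coefficients

In this section we give a test that recognizes the coefficients. We keep the notation of the proof, and for any $\alpha\in\mathbb R^n$ we write $h=\sum_i\alpha_i\psi_i$ and $p=\Pi_Ch$. Consider the condition

$$\ell(Ep+u)\ \ge\ \ell(Ep)-2\lambda\alpha^\top u\qquad\text{for all }u\in\mathbb R^n. \tag{6}$$

The vector $\alpha$ chosen in the proof satisfies (6), because

$$\ell(Ep+u)+\lambda\|p\|^2\ge v(u)\ge F(p)-2\lambda\alpha^\top u .$$

Conversely, suppose that some $\alpha$ satisfies (6). For $w\in C$, take $u=Ew-Ep$ and use (2) to get

$$F(w)-F(p)\ \ge\ -2\lambda\langle p,w-p\rangle+\lambda\|w\|^2-\lambda\|p\|^2=\lambda\|w-p\|^2 .$$

So $p$ is the unique minimizer. This implication holds for any nonempty closed convex set $C$.

For the squared loss $\ell(z)=\frac1n\|z-Y\|^2$, condition (6) says that $\nabla\ell(Ep)=-2\lambda\alpha$, that is,

$$Ep+n\lambda\alpha=Y. \tag{7}$$

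For problem (3), this system can be written using only the Gram matrix $G=(\kappa(X_i,X_j))_{i,j}$, which may be singular. The columns $r_i$ of $R=G^{1/2}$ have the same inner products as the vectors $\phi(X_i)$. Hence $\phi(X_i)\mapsto r_i$ extends to a linear isometry of $\mathcal H_n$ into $\mathbb R^n$, and (7) becomes

$$r_i^\top\big[R\operatorname{diag}(\alpha)R\big]_+r_i+n\lambda\alpha_i=Y_i,\qquad i=1,\dots,n.$$

Up to normalization, these are the stationarity equations of the dual problem of Marteau-Ferey et al. [5, Theorem 2].

## 4 Illustrations

We now show why the printed statement has to be changed. Each example uses a bounded kernel, the squared loss, and $n=2$, so each satisfies the hypotheses of [1].

**Example 1 (The projection is needed, under either norm).** Take $\mathcal X=[-2,2]^2$ and $\kappa(x,y)=x^\top y$. A symmetric matrix is determined by its quadratic form on $\mathcal X$, so (3) and (4) are the same problem. Let

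$$X_1=(2,1)^\top,\qquad X_2=(1,2)^\top,\qquad Y=(5,0),\qquad\lambda=\tfrac32 .$$

For $\alpha=(\frac13,-\frac13)$ we have

$$h=\tfrac13\big(X_1X_1^\top-X_2X_2^\top\big)=\operatorname{diag}(1,-1),\qquad p=\operatorname{diag}(1,0).$$

Equation (7) reads $(4,1)+(1,-1)=(5,0)$. The unique solution is therefore $\hat f(s,t)=s^2$.

Suppose that $s^2=a(2s+t)^2+b(s+2t)^2$. The coefficients of $st$ and $t^2$ give $a+b=0$ and $a+4b=0$. So $a=b=0$, a contradiction. Thus $\hat f\notin\mathcal H'_n$, and the representation (1) fails.

**Example 2 (The representation in (a) fails for the function norm).** Take $\mathcal X=\{1,2,3\}$ and write functions as triples of values. Let the kernel and its pointwise square be

$$\kappa=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix},\qquad \kappa^2=\begin{pmatrix}4&1&0\\1&4&1\\0&1&4\end{pmatrix}.$$

The first matrix is positive definite. So $\mathcal H$ contains all functions, and $\mathcal S$ is the closed cone of all nonnegative functions. Let $X_1=1$, $X_2=2$, $Y=(71,-4)$ and $\lambda=\frac12$.

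For $\alpha=(15,-4)$ we have $h=(56,-1,-4)$. Its projection onto $\mathcal S$ is $p=(56,0,0)$. Indeed, $h-p=-\kappa^2(3,\cdot)$, so

$$\langle h-p,f-p\rangle_{\mathcal H'}=-f(3)\le0\qquad\text{for all }f\in\mathcal S.$$

Equation (7) holds, so $p$ is the solution of (4).

If $p$ were a sum of squares of functions in $\mathcal H_n$, each of them would vanish at the points $2$ and $3$. But a function in $\mathcal H_n$ has the form $(2a+b,\ a+2b,\ b)$, and it vanishes at both points only if it is zero. Hence $p$ has no such representation. In particular, (3) and (4) have different solutions here.

**Example 3 (The closure in (b) is needed).** Take $\mathcal X=[0,1]$ with the cubic spline kernel

$$\kappa(x,y)=1+xy+\int_0^1(x-t)_+(y-t)_+\,dt .$$

It has the feature map $x\mapsto(1,x,(x-\cdot)_+)\in\mathbb R^2\oplus L^2[0,1]$. By Taylor's formula with integral remainder, $\mathcal H$ contains $C^2[0,1]$. We also have $\kappa(0,x)=1$ and $\kappa(1,x)=1+x+\frac{x^2}2-\frac{x^3}6$.

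Let $X_1=0$, $X_2=1$, $Y=(-1,\frac{49}9)$ and $\lambda=\frac12$. For $\alpha=(-1,1)$,

$$h(x)=\kappa^2(1,x)-1\ge2x,\qquad h(0)=0,\qquad h(1)=\tfrac{40}9 .$$

Equation (7) holds with $C=\mathcal H'$ and $p=h$. So $h$ is the unique minimizer of the objective of (4) over all of $\mathcal H'$.

For $\varepsilon>0$, the function $g=\sqrt{h+\varepsilon}$ is smooth, so $h+\varepsilon=f_{g\otimes g}\in\mathcal S$. The constant $1=\kappa^2(0,\cdot)$ belongs to $\mathcal H'$, so $h+\varepsilon\to h$ in $\mathcal H'$ as $\varepsilon\to0$. Therefore the infimum (4) equals the value at $h$, and only $h$ could attain it.

Suppose that $h=f_Q$ for a bounded operator $Q\succeq0$. Then $h(0)=0$ gives $Q^{1/2}\phi(0)=0$, and so

$$2x\le h(x)=\big\|Q^{1/2}(\phi(x)-\phi(0))\big\|^2\le\|Q\|_{\mathrm{op}}\Big(x^2+\frac{x^3}3\Big).$$

This is impossible for small $x>0$, so (4) has no minimizer. The existence assertion of [1] thus fails for the function norm. It fails even if $\mathcal S$ is enlarged to include every $f_Q\in\mathcal H'$ with $Q$ bounded and PSD.

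## 5 Future Work

Two questions about the function norm are left open here. One is to characterize the kernels for which $\mathcal S$ is closed in $\mathcal H'$. The other is computational: the projection in Theorem 1(a) takes one eigendecomposition of size $n$, and we know of no comparable formula for the projection in Theorem 1(b) for a general kernel.
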